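# A Polynomial Algorithm for Periodic Constant Capacity Lotsizing with Backlogging and Wagner-Whitin Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study single item lotsizing with a constant batch capacity, linear costs and time-dependent limits on the number of batches, when the data of a season of $n$ periods repeat forever. The best cyclic plan may take exponentially many seasons to close. Our main result is that under Wagner-Whitin costs, with or without backlogging, such a plan can be computed exactly, in compact form, in time polynomial in the encoding length of one season. The same holds for the best cycle of exactly $K$, or at most $K$, seasons, with $K$ given in binary.

We also show that the discrete problem, in which all batches are full, is polynomial without the Wagner-Whitin assumption. With partial batches and general linear costs, finding the best cycle of exactly $K$ seasons is NP-hard.

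**Keywords:** lotsizing, complexity, constant capacity, backlogging, periodic data.

## 1 Introduction

In constant capacity lotsizing, an item is produced in batches of a fixed size. Up to $m_t$ batches can be installed in period $t$, and each is paid for whether or not it is filled. Production can be stored for later demand and, if backlogging is allowed, used for earlier demand. The costs have the Wagner-Whitin property if differences in unit production costs alone never justify producing early or late. The problem is discrete if every installed batch must be full.

Suppose that the data describe a *season* of $n$ periods, such as a week, that is repeated indefinitely. What is the best plan? If the demand of a season is not a whole number of batches, repeating the same plan every season leaves capacity idle. A longer cycle wastes less capacity but carries the remainders as stock or backlog. The best compromise can have a length that is exponential in the size of the data, so it cannot even be written out in polynomial time.

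For an explicitly given horizon the problem is well understood. Florian and Klein [7], Pochet and Wolsey [16] and van Hoesel and Wagelmans [19] gave polynomial algorithms. Van Vyve [20] obtained a cubic algorithm with backlogging and arbitrary limits $m_t$, and we use that model. Tight formulations for Wagner-Whitin costs appear in [17, 21]. Recent work covers wider classes of capacities and costs, including periodic capacities [12, 15]. All these methods are polynomial in the total number of periods, and hence only pseudopolynomial for our question. Infinite periodic horizons have been studied for uncapacitated lotsizing by Graves and Orlin [8] and by Aggarwal and Park [1], and for convex cost flows by Orlin [14]. We know of no polynomial algorithm for periodic problems with partially filled batches.

We give one for Wagner-Whitin costs (Proposition 16). We first show that the cumulative number of installed batches can be taken to be the integer part of a fractional plan that repeats every season. This step adapts the Aubry-Mather argument of taking the minimum of the translates of an optimal configuration [3, 4]. Similar rounded solutions appear in [2, 9, 14]. The structure does not yet give an algorithm, because the production quantities still solve a linear program with exponentially many variables. Our main step is to reduce the whole problem to an L-convex function of $2n$ integer variables, and to evaluate that function exactly on a compressed description of the cycle.

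Section 2 gives the model and two known results. Section 3 describes the structure of optimal cycles. Section 4 gives the algorithms, first for a fixed installation rate and the discrete problem, and then for Wagner-Whitin costs. It ends with the hardness result for general costs. Section 5 lists open questions.

## 2 Preliminaries

The batch capacity is 1. The following rational data are defined for all $t\in\mathbb Z$ and have period $n$:

- $d_t\ge0$, the demand,
- $m_t\in\mathbb Z_+$, the number of batches that can be installed,
- $f_t$ and $p_t$, the costs per batch installed and per unit produced,
- $h_t\ge0$ and $g_t\ge0$, the unit holding and backlogging costs.

A double index denotes a sum, so that $d_{kl}=\sum_{t=k}^l d_t$, and empty sums are zero. We assume $d_{1n}\le m_{1n}$, which is necessary for feasibility. Let $C$ be the least common denominator of the demands. The costs are scaled to be integers. "Polynomial" always refers to the binary encoding length of one season and of any other numbers in the input.

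The variables are the production $x_t$, the number of batches $y_t$ and the net stock $s_t$, which is negative when there is a backlog. Let $H_t(s)=h_t(s)^++g_t(-s)^+$, where $(s)^+=\max(s,0)$. A *cycle of $K$ seasons* is a feasible solution of

$$
\begin{aligned}
\min\ &\frac1K\sum_{t=1}^{nK}\big(f_ty_t+p_tx_t+H_t(s_t)\big),\\
&s_{t-1}+x_t=d_t+s_t &&1\le t\le nK,\\
&0\le x_t\le y_t,\quad y_t\in\{0,\dots,m_t\} &&1\le t\le nK,\\
&s_0=s_{nK}.
\end{aligned}\tag{1}
$$

The stock $s_0$ is a variable. The problem without backlogging adds $s\ge0$, and the discrete problem adds $x=y$.

The costs are *Wagner-Whitin* if $h_t+p_t-p_{t+1}\ge0$ and, when backlogging is allowed, $g_t-p_t+p_{t+1}\ge0$, for all $t\in\mathbb Z$. Over a cycle,

$$\sum p_tx_t=\sum p_td_t+\sum(p_t-p_{t+1})s_t .$$

With Wagner-Whitin costs we may therefore assume $p=0$ and keep $h,g\ge0$. We do so until Section 4.4.

Backlogging can be ruled out through its cost. If the largest backlog in a cycle is $r$, adding $r$ to every stock costs at most $rKh_{1n}$ and saves at least $r\min_t g_t$. For cycles of at most $K$ seasons it is thus enough to set

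$$g_t=1+Kh_{1n}\quad\text{for all }t. \tag{2}$$

We use two known results. The symbols $\vee$ and $\wedge$ denote the componentwise maximum and minimum.

**Proposition 1** [10] *Integer linear programs with a fixed number of variables are solvable in polynomial time.*

**Proposition 2** [13, Section 10.3] *Let $F:\mathbb Z^v\to\mathbb Q\cup\{\infty\}$ satisfy*

$$F(a)+F(b)\ge F(a\vee b)+F(a\wedge b),\qquad F(a+\mathbf 1)=F(a).$$

*Suppose that a point of finite value is given, and that $|a_i-a_j|\le R$ for all $i,j$ whenever $F(a)$ is finite. Then a minimizer can be found with a number of evaluations of $F$ and an amount of further work polynomial in $v$, $\log R$ and the size of the numbers involved.*

Functions with these two properties are L-convex.

## 3 The Structure of Optimal Cycles

### 3.1 Building Blocks

We pass to cumulative variables. Let $Y_t$ count the batches installed up to period $t$. Let $V_t=Y_t-s_t$, which is the capacity that has been claimed by demand or left idle. A sequence $(Z_t)_{t\in\mathbb Z}$ has *type* $(K,M)$ if $Z_{t+nK}=Z_t+M$ for all $t$, where $K\ge1$ and $M$ are integers.

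**Definition 1** *A profile of type $(K,M)$ is a pair of sequences of that type, $Y$ integer and $V$ real, such that*

$$0\le Y_t-Y_{t-1}\le m_t,\qquad V_t-V_{t-1}\ge d_t\qquad\text{for all }t. \tag{3}$$

*Its cost is*

$$E(Y,V)=\sum_{t=1}^{nK}\big(f_t(Y_t-Y_{t-1})+H_t(Y_t-V_t)\big).$$

Put $y_t=Y_t-Y_{t-1}$, $s_t=Y_t-V_t$ and $x_t=s_t-s_{t-1}+d_t$. The second constraint in (3) says $x_t\le y_t$. Profiles thus correspond to solutions of (1) with $M$ batches in total and with the constraint $x\ge0$ dropped.

Profiles of type $(K,M)$ exist exactly when $d_{1n}\le M/K\le m_{1n}$, and we consider only such types. A profile is *optimal* if it is cheapest within its type. An optimal profile exists, since there are finitely many $Y$ with $Y_0=0$ and each leaves a feasible linear program that is bounded below.

**Lemma 3** *Some optimal profile satisfies $x\ge0$. If all $h_t$ and $g_t$ are positive, every optimal profile does.*

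**Proof.** Suppose $x_t<0$. Then $nK\ge2$ and $s_t<s_{t-1}$, so $s_{t-1}>0$ or $s_t<0$. Move the corresponding stock slightly towards zero, in every repetition of the cycle. This increases $x_t$, which stays below $y_t$, and decreases one neighbouring production quantity. The result is a profile of no greater cost, and of smaller cost if $h,g>0$. It also has smaller $\sum_{t=1}^{nK}|s_t|$. For the first claim, fix an optimal $Y$ and take an optimal $V$ that minimizes this sum. ∎

**Lemma 4**

*(a) If $(Y,V)$ and $(Y',V')$ are profiles of type $(K,M)$, so are their maximum and their minimum, and*

$$E(Y\vee Y',V\vee V')+E(Y\wedge Y',V\wedge V')\le E(Y,V)+E(Y',V').$$

*(b) If $(Y,V)$ and $(Y',V')$ have types $(K,M-1)$ and $(K,M+1)$, there are two profiles of type $(K,M)$ of total cost at most $E(Y,V)+E(Y',V')$.*

**Proof.** Let $\gamma:\mathbb R\to\mathbb R$ be nondecreasing and 1-Lipschitz, with $\gamma(\mathbb Z)\subseteq\mathbb Z$. Replace each coordinate $u$ of $(Y,V)$ and the matching coordinate $u'$ of $(Y',V')$ by

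$$\hat u=u+\gamma(u'-u),\qquad \check u=u'-\gamma(u'-u).$$

Integer coordinates stay integer. For any two coordinates $u,v$, the differences $\hat u-\hat v$ and $\check u-\check v$ lie between $u-v$ and $u'-v'$ and have the same sum as these. Every constraint in (3) bounds such a difference, and every term of $E$ is a convex function of one. So (3) is preserved and the total cost does not increase.

For (a), take $\gamma(z)=(z)^+$. For (b), interpolate $z\mapsto\lceil z/2\rceil$ linearly between the integers. Then $\gamma(z+2)=\gamma(z)+1$, so both new profiles have type $(K,M)$. ∎

For integers $k,j$, define the *translation* $(T_{k,j}Z)_t=Z_{t+nk}-j$. Applied to $Y$ and $V$ together, it preserves the type, the constraints and the cost. By Lemma 4(a), the optimal profiles of a given type are therefore closed under translations, maxima and minima.

### 3.2 The Installation Rate

Call $\rho=M/K$ the *installation rate* of a profile.

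**Proposition 5** *The optimal cost per season, $\min E/K$, depends only on $\rho=M/K$. The resulting function $\beta(\rho)$ is convex on the rationals in $[d_{1n},m_{1n}]$.*

**Proof.** A profile of type $(K,M)$ also has type $(qK,qM)$ for every integer $q\ge1$, with the same cost per season. Conversely, take an optimal profile of type $(qK,qM)$. The minimum of its translates by $T_{iK,iM}$, $0\le i<q$, is optimal. It is also invariant under $T_{K,M}$, so it has type $(K,M)$. This proves the first claim.

By Lemma 4(b), $M\mapsto\beta(M/K)$ is a convex sequence for every $K$. Any three rationals have a common denominator, so $\beta$ is convex. ∎

### 3.3 Balanced Plans

Let $K$ and $M$ now be coprime. On sequences of type $(K,M)$ the translation $T_{K,M}$ is the identity, so $T_{k,j}$ depends only on $r=Mk-Kj$. We write it $T^r$. Every integer $r$ occurs, and $T^rT^{r'}=T^{r+r'}$. The map $T^K$ adds 1 to a sequence, and $T^M$ shifts it by one season.

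Call $Z$ *ordered* if $T^1Z\ge Z$. In that case

$$Z\le T^1Z\le\dots\le T^KZ=Z+1. \tag{4}$$

A vector $A\in\mathbb Z^n$ is always extended to a sequence by $A_{t+n}=A_t+M$.

**Lemma 6** *An integer sequence $Z$ of type $(K,M)$ is ordered if and only if $Z=\lfloor A/K\rfloor$ for some $A\in\mathbb Z^n$. In that case*

$$T^rZ=\lfloor (A+r)/K\rfloor,\qquad A=\sum_{r=0}^{K-1}T^rZ. \tag{5}$$

**Proof.** If $Z=\lfloor A/K\rfloor$, then $T_{k,j}Z=\lfloor(A+Mk-Kj)/K\rfloor$. This gives (5) and shows that $Z$ is ordered.

Conversely, let $Z$ be ordered. For fixed $t$, the integer function $r\mapsto(T^rZ)_t$ is nondecreasing and grows by exactly 1 over any $K$ consecutive steps. It therefore equals $\lfloor(A_t+r)/K\rfloor$ for a unique integer $A_t$. The identity $(T^rZ)_{t+n}=(T^{r+M}Z)_t$ gives $A_{t+n}=A_t+M$. ∎

**Proposition 7** *For coprime $K$ and $M$ there is an optimal profile in which $Y$ and $V$ are ordered, all $V_t$ are multiples of $1/C$, and for all $t$ and $k$*

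$$|s_{t+nk}-s_t|\le1,\qquad |s_t|\le m_{1n}+2 .$$

**Proof.** Start from any optimal profile. Replace $V$ by $\lfloor CV+\theta\rfloor/C$, with $\theta$ uniform in $[0,1)$. This preserves the type and (3). It also preserves the expected cost, because $H_t(Y_t-\cdot)$ is linear between consecutive multiples of $1/C$. So we may assume that all $V_t$ are such multiples.

Next replace the profile by the minimum of its translates $T^r$, $r\ge0$. Only $r<K$ matter, so the result is optimal. It is ordered, since applying $T^1$ removes one term from the minimum. If the stocks are all positive or all negative, add to $V$ the constant that brings the one nearest to zero to zero. This keeps the previous properties and gives $\min s\le0\le\max s$.

Let $j=\lfloor Mk/K\rfloor$. By (4), both $Y_{t+nk}-j-Y_t$ and $V_{t+nk}-j-V_t$ lie in $[0,1]$, which proves the first bound. The case $k=1$ also gives $V_{t+n}-V_t\le m_{1n}+1$. As $Y$ and $V$ are nondecreasing, $|s_l-s_t|\le m_{1n}+1$ for $t\le l\le t+n$. Hence any two stocks differ by at most $m_{1n}+2$, and the second bound follows. ∎

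By Lemma 6, the batches of this profile are installed according to

$$y_t=\lfloor A_t/K\rfloor-\lfloor A_{t-1}/K\rfloor. \tag{6}$$

This is the rounding of the fractional plan $(A_t-A_{t-1})/K$, which is the same in every season.

**Corollary 8** *The function $\beta$ attains its minimum $\beta^*$ at a fraction with denominator at most $C+1$. No infinite plan with bounded stock and backlog has a long-run average cost per season below $\beta^*$.*

**Proof.** Let $M/K$ be in lowest terms with $K>C+1$, and take the profile of Proposition 7. Its stocks $s_0,s_n,\dots,s_{n(K-1)}$ take at most $C+1$ values, so two are equal. Cutting the cyclic sequence $(y_t,s_t)$ at these two places gives two shorter profiles with the same total cost. One of them costs at most $\beta(M/K)$ per season. By induction, only the finitely many fractions with denominator at most $C+1$ matter.

Now consider the first $k$ seasons of an infinite plan with bounded stock and backlog. Round $V$ as in Proposition 7, without increasing the cost. The stocks at the ends of seasons then take at most $R$ values, where $R$ does not depend on $k$. Repeatedly remove a stretch of seasons between two equal values. Each stretch closes into a profile and costs at least $\beta^*$ per season, and fewer than $R$ seasons remain at the end. So the $k$ seasons cost at least $k\beta^*-O(1)$. ∎

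**Example 1** Let $n=1$ and $m=h=1$, without backlogging. Take $d=a/C$ in lowest terms, with $0<a<C$, and $f=C^2$. A cycle of $K<C$ seasons has $M/K>d+1/C^2$ and so costs more than $fd+1$ per season. Producing $\lceil td\rceil-\lceil(t-1)d\rceil$ full batches in period $t$ costs less than $fd+1$. Every optimal cycle therefore has at least $C$ seasons, while the data have $O(\log C)$ bits.

## 4 Computing Optimal Cycles

### 4.1 Building Blocks

Throughout this subsection $K$ and $M$ are coprime. We first need a way of summing over exponentially many periods.

A *compressed word* is a list of words, each of which is a single letter or the concatenation of two earlier ones. It represents the last word in the list. A $q$-th power needs $O(\log q)$ further entries. A factor with given end positions is a concatenation of linearly many entries, found by descending from the last one.

Call a tuple of quantities *composable* if its value on a concatenation can be computed from its values on the two parts with a constant number of arithmetic operations and comparisons. A composable tuple can be evaluated in one pass through the list. All the numbers for which we do this have polynomial size.

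The next lemma is a form of the classical induction for rotations [18]. A far more general version is given in [5].

**Lemma 9** *Let $\lambda$ assign a compressed word to each of $0,\dots,K-1$, and let it be constant on each of $q$ given intervals that partition this set. Then*

$$\lambda(0)\,\lambda(M\bmod K)\,\lambda(2M\bmod K)\cdots\lambda((K-1)M\bmod K)$$

*can be compressed in time polynomial in $q$, $\log K$ and the size of the input.*

**Proof.** The case $K=1$ is trivial, so assume $0<M<K$ after reduction modulo $K$. If $M>K/2$, replace $M$ by $K-M$ and $\lambda(z)$ by $\lambda(-z\bmod K)$. This leaves the word unchanged and adds at most one interval.

Now $M\le K/2$. For $0\le z<M$, let $\lambda'(z)=\lambda(z)\lambda(z+M)\lambda(z+2M)\cdots$, continued while the argument is below $K$. The next argument after wrapping around is $(z-K)\bmod M$. The required word is thus of the same form, with labels $\lambda'$, modulus $M$ and step $-K\bmod M$.

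Each $\lambda'(z)$ is a product of powers, one for each interval. The exponents change only when $z$ passes an endpoint of an interval modulo $M$, so $\lambda'$ needs at most one more interval. Each round therefore at least halves the modulus, adds at most two intervals and appends polynomially many entries. ∎

We next fix the batches and, in addition, the integer part of $V$. For $A,B\in\mathbb Z^n$, put $Y=\lfloor A/K\rfloor$ and $N=\lfloor B/K\rfloor$, and define

$$G(A,B)=\min\{E(Y,V):\ (Y,V)\text{ is a profile of type }(K,M),\ N\le V\le N+1\}. \tag{7}$$

The value is $\infty$ if there is no such profile. The role of $B$ is to decide which periods carry stock and which carry backlog.

**Proposition 10** *$G$ has the two properties displayed in Proposition 2, and its minimum is $K\beta(M/K)$.*

**Proof.** Rounding down commutes with $\vee$ and $\wedge$, and both operations preserve $N\le V\le N+1$. So submodularity follows from Lemma 4(a). By (5), adding $\mathbf 1$ to $(A,B)$ applies $T^1$ to $Y$ and $N$, which does not change the optimal value.

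Clearly $G\ge K\beta(M/K)$. For equality, take the profile of Proposition 7 and $N=\lfloor V\rfloor$. Both $Y$ and $N$ are ordered, so Lemma 6 provides $A$ and $B$. ∎

It remains to evaluate $G$. Fix $A$ and $B$. Let $D_t$ be the cumulative demand, so that $D_0=0$ and $D_t-D_{t-1}=d_t$ for all $t\in\mathbb Z$. Put

$$W_t=V_t-D_t,\qquad L_t=N_t-D_t,\qquad \Omega=M-Kd_{1n}\ge0 .$$

Let $c_t=-h_t$ if $Y_t>N_t$, and $c_t=g_t$ otherwise. Then $H_t(Y_t-V_t)=c_t(V_t-Y_t)$ whenever $N_t\le V_t\le N_t+1$. Up to a constant, (7) becomes

$$\min\Big\{\sum_{t=1}^{nK}c_tW_t:\ W\text{ nondecreasing},\ W_{t+nK}=W_t+\Omega,\ L\le W\le L+1\Big\}. \tag{8}$$

Feasibility can be tested in polynomial time. By (5), $Y$ satisfies (3) if and only if $0\le A_t-A_{t-1}\le Km_t$ for $1\le t\le n$. Problem (8) is feasible if and only if

$$L_t\le L_l+1\qquad\text{for all }t\le l, \tag{9}$$

since $W_l=\max_{t\le l}L_t$ is then a solution. For given residues of $t$ and $l$ modulo $n$, finding a violation of (9) is an integer program in four variables, namely the two season indices, $N_t$ and $N_l$. So Proposition 1 applies. From now on, assume that $G(A,B)$ is finite.

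Season $k$ consists of the periods $nk+1,\dots,nk+n$, and its *phase* is $\varphi=Mk\bmod K$. Every sequence $Z$ of type $(K,M)$ satisfies

$$Z_{nk+\tau}=\lfloor Mk/K\rfloor+(T^\varphi Z)_\tau . \tag{10}$$

By (5) and (10), the values of $y_t$, $N_t-N_{t-1}$, $N_t-Y_t$ and $c_t$ in a season depend only on its phase, and are constant on $O(n)$ known intervals of phases. In particular, Lemma 9 compresses the word $c_1c_2\cdots c_{nK}$.

**Lemma 11** *Problem (8) has a greatest optimal solution $W^*$. Its entries are multiples of $1/C$, and for any given $t$ the entry $W^*_t$ can be computed in polynomial time.*

**Proof.** If $\Omega=0$, then $W$ is constant. Its greatest optimal value is $\min_tL_t+1$ if $\sum_{t=1}^{nK}c_t\le0$, and $\max_tL_t$ otherwise. These quantities are computed by Proposition 1 and Lemma 9.

Let $\Omega>0$, so that $\Omega\ge1/C$. For a level $\omega\in\mathbb R$, define

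$$t_W(\omega)=\min\{t:W_t\ge\omega\},$$

$$a(\omega)=1+\max\{t:L_t+1<\omega\},\qquad b(\omega)=\min\{t:L_t\ge\omega\}.$$

The bounds $L\le W\le L+1$ hold if and only if $a(\omega)\le t_W(\omega)\le b(\omega)$ for all $\omega$. By (9), $a(\omega)\le b(\omega)$.

Define $P$ on $\mathbb Z$ by $P(0)=0$ and $P(t+1)-P(t)=c_t$. For two feasible solutions $W$ and $W'$, with brackets denoting indicators,

$$
\begin{aligned}
\sum_{t=1}^{nK}c_t(W_t-W'_t)
&=\sum_{t=1}^{nK}\int_{\mathbb R}c_t\big([t\ge t_W(\omega)]-[t\ge t_{W'}(\omega)]\big)\,d\omega\\
&=\int_0^\Omega\big(P(t_{W'}(\omega))-P(t_W(\omega))\big)\,d\omega .
\end{aligned}\tag{11}
$$

The second equality holds because the integrand is invariant under $(t,\omega)\mapsto(t+nK,\omega+\Omega)$, so that $\{1,\dots,nK\}\times\mathbb R$ can be replaced by $\mathbb Z\times[0,\Omega)$.

Let $t^*(\omega)$ be the smallest maximizer of $P$ on $[a(\omega),b(\omega)]$. It has three properties.

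- It is nondecreasing. Suppose $\omega<\omega'$ and $t^*(\omega')<t^*(\omega)$. Since $a$ and $b$ are nondecreasing, both points lie in both intervals. The choice of $t^*(\omega)$ gives $P(t^*(\omega'))<P(t^*(\omega))$, which contradicts the choice of $t^*(\omega')$.
- It satisfies $t^*(\omega+\Omega)=t^*(\omega)+nK$, since $P(t+nK)-P(t)$ is constant.
- Like $a$ and $b$, it is constant on each interval $(i/C,(i+1)/C]$.

Hence $W^*_t=\max\{\omega:t^*(\omega)\le t\}$ is a multiple of $1/C$ and defines a feasible solution with $t_{W^*}=t^*$. By (11), $W^*$ is optimal. For any optimal $W$, (11) shows that $t_W(\omega)$ is a maximizer for almost every $\omega$. So $t_W\ge t^*$ almost everywhere, and $W\le W^*$.

To compute $t^*(\omega)$, first find $a(\omega)$ and $b(\omega)$, each from $n$ integer programs in two variables. The word $c_{a(\omega)}\cdots c_{b(\omega)-1}$ is a factor of a power of $c_1\cdots c_{nK}$, with an exponent of polynomial size. Its length, its sum, its largest prefix sum (the empty prefix included) and the first position attaining that sum form a composable tuple. This gives $t^*(\omega)$. Finally, $W^*_t$ is found by binary search over the multiples of $1/C$ in $[L_t,L_t+1]$. ∎

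Lemma 11 gives one period at a time. To sum over all periods we need to know how $V^*=W^*+D$ depends on the phase.

**Lemma 12** *$V^*$ is ordered.*

**Proof.** The sequence $V'=T^1V^*$ is the greatest optimal solution of (7) for $(A+\mathbf 1,B+\mathbf 1)$. That problem has the sequences $T^1Y\ge Y$ and $T^1N\ge N$. Hence $V^*\wedge V'$ is feasible for $(A,B)$, and $V^*\vee V'$ is feasible for $(A+\mathbf 1,B+\mathbf 1)$. By Lemma 4(a), both are optimal. Thus $V^*\vee V'\le V'$. ∎

**Proposition 13** *$G(A,B)$ can be computed in polynomial time.*

**Proof.** Let $u_t=V^*_t-N_t\in[0,1]$ and $\ell_t=L_t-L_{t-1}$. Then

$$G(A,B)=\sum_{t=1}^{nK}\big(f_ty_t+c_t(N_t-Y_t)\big)+\sum_{t=1}^{nK}c_tu_t .$$

The first sum is computed by Lemma 9. For the second, call period $t$ *pinned* if $V^*_t$ is an integer, that is, if $u_t\in\{0,1\}$. Some period is pinned. Otherwise $W^*+\varepsilon$ and $W^*-\varepsilon$ would both be feasible for small $\varepsilon>0$, hence both optimal, and $W^*$ would not be greatest.

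*Locating the pinned periods.* Fix $\tau\in\{1,\dots,n\}$. By Lemma 12 and (4), the function $\varphi\mapsto(T^\varphi V^*)_\tau$ is nondecreasing on $\{0,\dots,K-1\}$ and takes its values in $[V^*_\tau,V^*_\tau+1]$. So it takes at most two integer values, each on an interval. We can evaluate it at any $\varphi$ by solving $Mk\equiv\varphi\pmod K$ and using (10) and Lemma 11. Binary search therefore finds these intervals.

Give period $t$ a letter that records $c_t$, $\ell_t$, whether $t$ is pinned and, if so, the value of $u_t$. The letters of a season are constant on $O(n)$ known intervals of phases. Lemma 9 thus compresses the word of the whole cycle.

*The cost between pinned periods.* Let $i<j$ be consecutive pinned periods, so that $j-i\le nK$. The bounds in (8) are slack for $i<t<j$. Hence $(W^*_t)_{i<t<j}$ is a local, and therefore global, minimizer of $\sum_{i<t<j}c_tW_t$ subject only to

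$$W^*_i\le W_{i+1}\le\dots\le W_{j-1}\le W^*_j .$$

At a vertex of this polytope, $W$ equals $W^*_i$ before some period $l$ with $i<l\le j$, and $W^*_j$ from $l$ on. Consequently

$$\sum_{t=i}^{j-1}c_tu_t=\sum_{t=i}^{j-1}c_t\,(u_i-\ell_{i+1,t})+(u_j-u_i+\ell_{i+1,j})\min_{i<l\le j}c_{l,j-1}. \tag{12}$$

*Summation.* The right-hand side of (12) is determined by the two pinned letters and by the following *summary* of the word between them:

$$\sigma=\Big(\ell_{i+1,j-1},\ \ c_{i+1,j-1},\ \sum_{i<t<j}c_t\,\ell_{i+1,t},\ \min_{i<l\le j}c_{l,j-1}\Big).$$

The empty word has summary zero. The concatenation of two words with summaries $\sigma$ and $\sigma'$ has the summary

$$\big(\sigma_1+\sigma'_1,\ \ \sigma_2+\sigma'_2,\ \ \sigma_3+\sigma'_3+\sigma_1\sigma'_2,\ \ \min(\sigma'_4,\ \sigma_4+\sigma'_2)\big).$$

For a word without pinned letters, store its summary. For any other word, store:

- its first and last pinned letters,
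- the summaries of the parts before the first and after the last,
- the total of (12) over its pairs of consecutive pinned letters.

A concatenation creates at most one new pair, and the stored values determine its contribution. So this tuple is composable. Evaluate it on the compressed cycle, and add the contribution of the pair formed by the last pinned period and the first pinned period of the next repetition. The result is $\sum_{t=1}^{nK}c_tu_t$. ∎

### 4.2 A Fixed Rate and Discrete Lotsizing

Let $\bar G$ equal $G$ where $|A_n-B_n|\le K(m_{1n}+2)$, and $\infty$ elsewhere. The following algorithm computes $\beta(\rho)$.

```
SOLVE-RATE(ρ)
1  write ρ = M/K in lowest terms
2  choose integers 0 ≤ a_t ≤ K m_t with a_1 + ... + a_n = M
3  for t ← 1 to n
4      do A_t ← a_1 + ... + a_t
5         B_t ← ⌊K D_t⌋
6  B_n ← M
7  (A, B) ← a minimizer of Ḡ, computed from the starting point (A, B)
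8  return G(A, B)/K, A, B
```

**Proposition 14** *For every rational $\rho\in[d_{1n},m_{1n}]$, SOLVE-RATE computes $\beta(\rho)$ in polynomial time. One can also find in polynomial time a cycle of rate $\rho$ and cost $\beta(\rho)$ of the form (6), in which $x_t$ and $s_t$ are computable in polynomial time for any given $t$.*

**Proof.** The added constraint is preserved by $\vee$, by $\wedge$ and by adding $\mathbf 1$. So $\bar G$ keeps the two properties of Proposition 10. The minimizer constructed there has $|Y_t-N_t|=|\lceil s_t\rceil|\le m_{1n}+2$ for all $t$. By (5) it satisfies the added constraint, so $\min\bar G=K\beta(\rho)$.

The starting point has $A_n=B_n$, and it has finite value. To see this, take $V_t=D_t$ for $0\le t<n$ and extend by $V_{t+n}=V_t+\rho$. This sequence satisfies (3), and $\lfloor V\rfloor=\lfloor B/K\rfloor$.

Suppose that $\bar G(A,B)$ is finite. Then $A$ is nondecreasing. For $t\le l$ we also have $N_t\le V_t\le V_l\le N_l+1$, and so $B_t\le B_l+K$ by (5). Both $A$ and $B$ grow by $M$ per season. Hence any two of the $2n$ coordinates differ by $O(K(m_{1n}+1))$. Propositions 2 and 13 now show that Line 7 takes polynomial time.

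To obtain a cycle we must ensure $x\ge0$. Run the algorithm again with all $h_t$ and $g_t$ increased by

$$\varepsilon=\frac{1}{2CnK(m_{1n}+2)},$$

and let $(Y,V^*)$ be the resulting profile. It has $x\ge0$ by Lemma 3. Comparing it with the profile of Proposition 7 for the original costs shows that its original cost is at most $K\beta(\rho)+1/(2C)$. Both that cost and $K\beta(\rho)$ are multiples of $1/C$, so they are equal. Lemma 11 gives any entry of $V^*$, and hence any $s_t$ and $x_t$. ∎

**Corollary 15** *The discrete problem, with or without backlogging, is solvable in polynomial time for arbitrary $f$ and $p$ and $h,g\ge0$. It has a cycle of $K$ seasons if and only if $Kd_{1n}$ is an integer, and the optimal cost per season is the same for all such $K$.*

**Proof.** Since $x=y$, we may add $p_t$ to $f_t$ and set $p=0$, which gives Wagner-Whitin costs. A cycle satisfies $x=y$ if and only if it installs exactly $Kd_{1n}$ batches. Apply Propositions 5 and 14 with $\rho=d_{1n}$, using (2) if backlogging is forbidden. ∎

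### 4.3 Constant Capacity Lotsizing with Wagner-Whitin Costs

It remains to choose the rate. Let $\mathcal F_K$ be the set of fractions in $[d_{1n},m_{1n}]$ with denominator at most $K$. These are the rates of the cycles of at most $K$ seasons. The next algorithm minimizes $\beta$ over $\mathcal F_K$, calling SOLVE-RATE for each value of $\beta$ that it needs.

```
SOLVE-CYCLE(K)
1  Q ← 3CK²
2  ρ₀ ← a minimizer of β over the multiples of 1/Q in [d_{1n}, m_{1n}]
3  S ← the elements of F_K strictly between ρ₀ − 1/Q and ρ₀ + 1/Q
4  add to S the largest element of F_K that is ≤ ρ₀ − 1/Q, if any
5  add to S the smallest element of F_K that is ≥ ρ₀ + 1/Q, if any
6  return an element of S that minimizes β
```

We can now state the main result.

**Proposition 16** *Suppose that the costs are Wagner-Whitin, with or without backlogging. Each of the following can be found in time polynomial in the encoding length of one season and, in (i) and (ii), in $\log K$:*

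*(i) an optimal cycle of exactly $K$ seasons,*

*(ii) an optimal cycle of at most $K$ seasons,*

*(iii) a cycle that is optimal among the cycles of all lengths.*

*The output consists of the exact cost per season and a description of the batches of the form (6). Any given $x_t$ or $s_t$ can be computed in polynomial time. The cycle in (iii) also minimizes the long-run average cost among all infinite plans with bounded stock and backlog.*

**Proof.** Suppose first that backlogging is allowed. By Lemma 3 and Propositions 5 and 14, it is enough to find the best rate.

(i) The sequence $\beta(M/K)$, for integers $Kd_{1n}\le M\le Km_{1n}$, is convex. Binary search on its differences finds a minimizer. If the fraction is not in lowest terms, the shorter cycle is repeated.

(ii) Line 2 of SOLVE-CYCLE is the search of part (i). By convexity, $\beta$ is nonincreasing up to $\rho_0-1/Q$ and nondecreasing from $\rho_0+1/Q$ on. So $S$ contains a minimizer over $\mathcal F_K$. Distinct elements of $\mathcal F_K$ differ by at least $1/K^2>2/Q$, so $|S|\le3$. The elements of $S$ are nearest fractions of bounded denominator to given rationals, and are found in polynomial time by continued fractions.

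(iii) Apply (ii) with $K=C+1$ and use Corollary 8.

If backlogging is forbidden, set $g$ by (2), with $K=C+1$ in case (iii). This gives a relaxation of the problem. The cycle returned has at most $K$ seasons and is optimal for its length, so it has no backlog. It is therefore optimal for the original problem. ∎

### 4.4 General Costs

The Wagner-Whitin assumption cannot be dropped from Proposition 16(i) unless P = NP. The reason is a knapsack constraint on the total length, of the kind known for paths in periodic graphs [6].

**Proposition 17** *With general nonnegative costs and $K$ in binary, problem (1) is NP-hard, with or without backlogging, even if $m_t=1$ for all $t$.*

**Proof.** Given positive integers $w_1,\dots,w_n\le K$, it is NP-complete to decide whether $K$ is a nonnegative integer combination of the $w_t$ [11]. Define a season by

$$m_t=1,\qquad f_t=w_t^2,\qquad p_t=K(2K+1-2w_t).$$

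Let $d_n=1/K$ and $h_n=2K$, and let all other demands and holding costs be zero. The argument for (2) leaves $x$ unchanged and so holds for every $p$. We may therefore assume that there is no backlogging.

A cycle produces one unit in total, so the batch capacity is never binding. After lowering all stocks by a constant, we may assume that one of them is zero. Cutting the cycle there gives an uncapacitated lotsizing problem. Such a problem has an optimal solution that produces only when the entering stock is zero [22, 23].

Each production run then covers the demand of some number $q\ge1$ of consecutive seasons, starting with the current one. If it takes place in period $t$ of its season, it costs

$$w_t^2+(2K+1-2w_t)\,q+q(q-1)=(q-w_t)^2+2Kq .$$

The lengths $q$ add up to $K$, and every such sequence of runs is feasible. So the optimal cost per season is at least $2K$, with equality if and only if $K$ is a nonnegative integer combination of the $w_t$. ∎

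## 5 Perspectives

Two problems remain open. The first is to find the best cycle of unrestricted length under general linear costs. Proposition 17 relies on the length being prescribed. Our algorithm relies on dropping the constraint $x\ge0$, which is not a bound on a difference of two of the variables $Y_t$ and $V_t$.

The second is the Wagner-Whitin problem over $K$ seasons with prescribed initial and final stocks, where $K$ is given in binary. Fixed boundary stocks destroy the translation symmetry used in Section 3, and we do not know whether this problem is polynomial.

Finally, we have not tried to minimize the degree of the running time, and the algorithm uses submodular function minimization as a subroutine. It would be interesting to find a direct method that moves between neighbouring rates by exchanges of single batches, in the spirit of the greedy algorithms of [20].
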